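# Strong mixing of nonlinear filters in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodicity in total variation of the filtering process of a Markov signal observed in white noise. The filter is shown to be strong Feller and uniformly exponentially ergodic in two cases: for a nondegenerate analytic diffusion on the circle with an analytic sensor without symmetries, and for a directly observed Brownian motion with analytic drift on a sphere of any dimension. These filters are infinite dimensional processes driven by finitely many Brownian motions, possibly just one. Both results follow from a general bracket criterion. For an ergodic finite chain, the stationary filter is always exponentially mixing, jointly with the filters of finitely many other ergodic models. This answers a question left open by P. Chigansky. For countable chains, strong mixing can fail completely.

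## 1. Introduction

### 1.1. The setting and the main results

Let $S$ be a Markov signal, observed through
$$X_t=\int_0^t h(S_r)\,dr+B_t,$$
where $h=(h_1,\dots,h_m)$ is bounded and $B$ is an independent Brownian motion in $\mathbb R^m$. The conditional law $\pi_t$ of $S_t$ given $\{X_s,\ s\le t\}$ is a measure valued Markov process. We write $\mathsf P_t(\nu,\cdot)$ for the law of $\pi_t$ when $S_0\sim\nu$.

Likelihood inference rests on limit theorems for time averages of filters. In his study of the maximum likelihood estimator for finite chains, Chigansky [Ch, Section 3.1] noted that the estimate he needed is classical for strongly mixing processes. He left open whether filters are strongly mixing, and even whether their laws converge in total variation.

Filter stability does not settle this. It says that two filters run on the same data approach each other. Convergence in total variation requires that different priors, updated with suitably coupled data, produce *exactly the same* posterior. For a diffusion signal, this means matching infinitely many coordinates by adjusting finitely many noise paths. Our main result is that this is possible.

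On a Riemannian manifold, put $\Gamma(f,g)=\nabla f\cdot\nabla g$. We call $h_1,\dots,h_m$ *words* of length one. If $f$ and $g$ are words, then $\Gamma(f,g)$ is a word whose length is the sum of their lengths.

**Theorem 1.1.** *Assume the following.*

**(a-1)** *$S$ is a diffusion with generator $L=\Delta+b\cdot\nabla$ on a compact connected analytic Riemannian manifold $M$. Here $\Delta=\sum_jZ_j^2$ for some Killing fields $Z_j$, as on spheres and flat tori, and $b,h$ are real analytic.*

**(a-2)** *There are analytic functions $g_0\ge0$ and $g=(g_1,\dots,g_r)$, a point $x_0$ and a constant $C$ such that:*

- *$g_0(x_0)>0$, and $g$ is an immersion at $x_0$ and takes the value $g(x_0)$ nowhere else;*
- *for each multi-index $\alpha$, the function $g_0g^\alpha$ is a linear combination of words of length at most $C(|\alpha|+1)$, whose coefficients have absolute sum at most $C^{|\alpha|+1}$.*

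*Then for every $t>0$ the map $\nu\mapsto\mathsf P_t(\nu,\cdot)$ is continuous from the weak topology to total variation. The filter has a unique invariant measure $\mathcal M$, and for some $C,c>0$*
$$\sup_\nu\|\mathsf P_t(\nu,\cdot)-\mathcal M\|_{TV}\le Ce^{-ct}.\tag{1.1}$$
*In particular, the filter is exponentially $\phi$-mixing, and hence strongly mixing.*

Condition (a-2) does not involve the drift. We verify it in two cases.

**Corollary 1.2.** *The conclusions of Theorem 1.1 hold for every analytic drift if either*

1. *$M$ is the circle and $h$ is analytic, possibly scalar, and invariant under no isometry other than the identity; or*
2. *$M$ is the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, and $h(x)=ax$ with $a\neq0$.*

Every nondegenerate analytic diffusion on the circle takes the form (a-1) after a change of variable and a rescaling of time. Case 2 with $d=1$ is the classical phase tracking problem.

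For $b=0$, the condition in case 1 is also necessary for (1.1). If $h$ has a symmetry, symmetric densities stay symmetric. The other densities never become symmetric, by backward uniqueness [LM].

Next consider the setting of [Ch]. Let $\theta_0,\dots,\theta_n$ be finite state models, each with an irreducible generator and a scalar sensor. Run their filters on the observations generated by $\theta_0$, with $S_0\sim\pi_0^{\theta_0}$. Then $(\pi_t^{\theta_0},\dots,\pi_t^{\theta_n})$ is a Markov process on the product $\Sigma$ of the open simplices. We denote its kernel by $\mathsf P_t$ as well.

**Theorem 1.3.** *This process has a unique invariant measure $\mathcal M$. It is carried by a closed analytic submanifold $W$ of $\Sigma$, and*
$$\sup_{z\in W}\|\mathsf P_t(z,\cdot)-\mathcal M\|_{TV}\le Ce^{-ct}.$$
*Hence the stationary process is exponentially $\phi$-mixing. If $z\notin W$, then $\mathsf P_t(z,\cdot)$ is singular to $\mathcal M$ for every $t$.*

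The case $W\ne\Sigma$ occurs even when all transition rates are positive. For example, take three states with unit rates, two of which have the same value of $h$. These two states have equal probabilities everywhere on $W$.

Good mixing of the signal alone is not enough, as the next result shows.

**Theorem 1.4.** *Let $\mu$ be a centered probability measure with positive masses on a countably infinite bounded subset of $\mathbb R$. Let $S$ be redrawn from $\mu$ at the times of a unit Poisson process, and let $h(a)=a$. Then the value $\pi_0$ of the stationary filter determines the entire past $(X_0-X_{-s})_{s\ge0}$. The strong mixing coefficients of the stationary filter equal $1/4$ at every lag.*

### 1.2. Weak versus strong ergodicity

The ergodic theory of filters concerns weak convergence of $\mathsf P_t$ and forgetting of the initial condition; see [Ku, AZ, BCL, vH] and the recent account [Me]. Theorem 1.3 belongs to the theory of degenerate finite dimensional diffusions [IK, AK]. Its point is that the relevant integral manifold is always closed, so that no rank condition is needed.

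Theorem 1.1 is of a different nature. For linear equations with additive noise, the strong Feller property amounts to null controllability [DZ]. With one scalar control, this can hold for the heat equation on an interval [FR], while the Müntz theorem rules it out in higher dimensions.

For parabolic equations with finite dimensional noise, bracket conditions are known to give densities of finite dimensional projections. See [Oc] for the Zakai equation, where the brackets form the estimation algebra of [Br]. They also give the *asymptotic* strong Feller property of Hairer and Mattingly [HM1, HM2]. Neither property implies convergence in total variation.

We use the regularized integration by parts of [HM1, HM2]. We iterate it over shrinking time intervals, as Lebeau and Robbiano [LR] did in control theory. Generating functions through $\Gamma$ is a device of bilinear control [DN].

The iteration converges only if brackets of length $k$ can be used at a cost well below $e^{k^2}$. Repeated use of Norris' lemma [No] gives a doubly exponential cost. The main new ingredient is Lemma A.1, which reduces the cost to $e^{Ck\log k}$ in our application. Like [KS], it treats all the brackets at once. Its quantitative input is the Carbery–Wright inequality [CW].

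Section 2 describes the iteration. Section 3 proves Theorems 1.1 and 1.3, and Section 4 proves Corollary 1.2 and Theorem 1.4. Section 5 lists the limitations of the results.

### Notations and conventions

The constants $C,c>0$ may change from line to line. They never depend on the parameters $N,n,k,R$. We write $\|\cdot\|$ for Hilbert space and operator norms, and put
$$\mathcal H=L^2(M),\qquad \mathcal K_\kappa=\{\rho\in\mathcal H:\ \kappa^{-1}\le\rho\le\kappa\}.$$
The total variation distance takes values in $[0,1]$.

## 2. From approximate to exact coupling

**Proposition 2.1.** *Let $Q_t$ be the semigroup of a continuous Markov process in $\mathcal H$, with $\operatorname{Lip}(Q_tG)\le C\operatorname{Lip}(G)$ for small $t$. Let $\mathcal K'\subset\mathcal K$ be closed sets. Assume that the probability of leaving $\mathcal K$ by time $t$ tends to zero with $t$, uniformly over starting points in $\mathcal K'$. Assume also that*
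$$|Q_{3/N}G(\rho)-Q_{3/N}G(\rho')|\le\big(e^{CN^{3/2}}+e^{-cN}\operatorname{Lip}(G)\big)\|\rho-\rho'\|\tag{2.1}$$
*for all large integers $N$, all Lipschitz $G:\mathcal H\to[0,1]$ and all $\rho,\rho'\in\mathcal K$.*

*Then, for each $t>0$, the map $\rho\mapsto Q_t(\rho,\cdot)$ is uniformly continuous on $\mathcal K'$ in total variation.*

*Proof.* With $c$ from (2.1), set
$$N_j=\lceil j^{3/2}\rceil,\qquad t_j=\sum_{i\ge j}\frac3{N_i},\qquad \varepsilon_j=\exp\Big(-\frac c2\sum_{i<j}N_i\Big).$$
Fix a Lipschitz $G$ with values in $[0,1]$ and let $G_j=Q_{t_j}G$. Let $p_j(\rho)$ be the probability that the process started at $\rho$ is outside $\mathcal K$ at some time in $[0,t_j]$. Let $\omega_j\ge0$ be the least number such that
$$|G_j(\rho)-G_j(\rho')|\le\omega_j+p_j(\rho)+p_j(\rho')\quad\text{whenever }\|\rho-\rho'\|\le\varepsilon_j.\tag{2.2}$$
Since $G$ is Lipschitz, $\omega_j\to0$.

The function
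$$\tilde G(x)=1\wedge\inf_y\big\{G_{j+1}(y)+p_{j+1}(y)+\|x-y\|/\varepsilon_{j+1}\big\}$$
has Lipschitz constant at most $1/\varepsilon_{j+1}$, and
$$G_{j+1}-p_{j+1}-\omega_{j+1}\le\tilde G\le G_{j+1}+p_{j+1}.$$
We have $G_j=Q_{3/N_j}G_{j+1}$ and $Q_{3/N_j}p_{j+1}\le p_j$. Moreover, (2.2) is trivial unless both points lie in $\mathcal K$. Applying (2.1) to $\tilde G$ therefore gives, for large $j$,
$$\omega_j\le\omega_{j+1}+\eta_j,\qquad \eta_j:=e^{CN_j^{3/2}}\varepsilon_j+e^{-cN_j/2}.$$
The $\eta_j$ are summable, because $N_j^{3/2}\asymp j^{9/4}$ and $\log(1/\varepsilon_j)\asymp j^{5/2}$.

Thus $\omega_j\le\sum_{i\ge j}\eta_i$, a bound independent of $G$. Taking the supremum over $G$ in (2.2) bounds the total variation distance at time $t_j$, and hence at all later times. It remains to note that $t_j\to0$ and that $p_j\to0$ uniformly on $\mathcal K'$. ∎

## 3. The proofs

### 3.1. Preliminary results

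In this subsection (a-1) and (a-2) are in force. Probabilities and the expectation $\mathsf E$ refer to the reference measure, under which $X$ is a Brownian motion.

Put $A_0=L^*-|h|^2/2$, and for $i\ge1$ let $A_i$ be multiplication by $h_i$. The Zakai equation is
$$d\rho_t=L^*\rho_t\,dt+\sum_ih_i\rho_t\,dX^i_t=A_0\rho_t\,dt+\sum_iA_i\rho_t\circ dX_t^i.$$
Denote its solution operator by $U_{s,t}$ and its Markov semigroup by $Q_t$. For $\rho_0=\nu$, the Bayes formula gives
$$\mathsf P_tF(\nu)=\mathsf E\,\langle\rho_t,1\rangle F\big(\rho_t/\langle\rho_t,1\rangle\big),\qquad \mathsf E\langle\rho_t,1\rangle^2\le e^{t\sup|h|^2}.\tag{3.1}$$

The substitution $q_t=e^{-h\cdot X_t}\rho_t$ from [Cl] leads to the pathwise equation
$$\dot q=\Delta q+\sum_jZ_j(b_jq)+b_0q.\tag{3.2}$$
Here the $b_j$, $j\ge1$, are affine in $X_t$ and $b_0$ is quadratic in $X_t$. Their coefficients are analytic functions on $M$.

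By standard parabolic theory, $U_{0,t}$ has a strictly positive kernel, jointly continuous in its two arguments and in the path $X$. By the maximum principle, $\rho_0\in\mathcal K_\kappa$ implies
$$|\log\rho_t|\le\log\kappa+C\|X\|_\infty+Ct(1+\|X\|_\infty)^2,\tag{3.3}$$
where $\|X\|_\infty$ is the supremum over the time interval in question.

For a string $\alpha$ of indices, let $Z^\alpha$ be the corresponding product of fields. For $0\le j\le n$, put
$$|f|_{n,j}=\max_{|\alpha|\le j}(C_0n)^{-|\alpha|}\|Z^\alpha f\|,\qquad |f|_n=|f|_{n,n}.$$
An analytic function $a$ satisfies $\sup|Z^\alpha a|\le C^{|\alpha|+1}|\alpha|!$. By the Leibniz rule, we may fix $C_0\ge1$ so that multiplication by each of our finitely many coefficients is bounded in these norms, uniformly in $n$ and $j$.

Let $\Pi_K$, $K\ge1$, be the spectral projection of $-\Delta$ on $[0,K^2]$. The $Z_j$ are skew-adjoint and commute with $\Delta$, so
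$$\sum_{|\alpha|=j}\|Z^\alpha f\|^2=\|(-\Delta)^{j/2}f\|^2.$$
Hence
$$\|(I-\Pi_K)f\|\le(Cn/K)^j|f|_{n,j},\qquad |\Pi_Kf|_n\le K^n\|f\|.\tag{3.4}$$

**Lemma 3.1.** *Let $0\le s<t\le1$ and $\Theta=C\exp(C\|X\|_\infty^2)$. For $U=U_{s,t}$ or $U=U_{s,t}^*$, and all $n\ge1$,*
$$\|U\|\le\Theta,\qquad |Uf|_n\le\Theta|f|_n,\qquad |Uf|_n\le\Theta\,C^ne^{1/(t-s)}\|f\|.$$
*The map $X\mapsto U_{s,t}$ extends to an entire function of complex continuous paths, which satisfies the first bound.*

*Proof.* We have $\|Z_ie^{t\Delta}\|\le t^{-1/2}$. By commutation,
$$|e^{t\Delta}Z_if|_{n,j}\le t^{-1/2}|f|_{n,j},\qquad |e^{t\Delta}f|_{n,j+1}\le(1+n^{-1}t^{-1/2})|f|_{n,j}.$$
Put $\beta=C(1+\|X\|_\infty)$. In each of these norms, the kernel in Duhamel's formula for (3.2) is bounded by $\beta t^{-1/2}+\beta^2$. Summing the iterated Duhamel series gives
$$|q_{s+u}|_{n,j}\le Ce^{C\beta^2u}|q_s|_{n,j},\qquad |q_{s+u}|_{n,j+1}\le C(1+n^{-1}u^{-1/2})e^{C\beta^2u}|q_s|_{n,j}.$$
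Apply the second estimate $n$ times with $u=(t-s)/n$, and use
$$\big(1+(n(t-s))^{-1/2}\big)^n\le e^{n+1/(t-s)}.$$
Multiplication by $e^{\pm h\cdot X}$ has norm at most $e^{C\|X\|_\infty}$, so the three bounds follow for $U_{s,t}$.

The adjoint equation has the same form in reversed time. Finally, the terms of the series are polynomials in $X$, and the estimates hold for complex paths. This proves the last assertion. ∎

Note that any given moment of $\Theta$ is bounded on sufficiently short time intervals.

The next lemma is the only place where (a-2) is used.

**Lemma 3.2.** *Fix a complex neighbourhood of $M$, and let $N$ be large. Suppose that $u$ is holomorphic and bounded by one there, real on $M$, and satisfies $\|u\|\ge e^{-4N}$. Then some word $f$ of length at most $CN^{5/4}$ satisfies*
$$|\langle f,u\rangle|\ge e^{-CN^{5/4}}.$$

*Proof.* Restrict $u$ to a unit speed minimizing geodesic from $x_0$ to a maximum point of $|u|$. The restriction extends holomorphically to a fixed neighbourhood of $[0,\operatorname{diam}M]$. Seen from any point of this segment, $[0,1/N]$ has harmonic measure at least $c/\log N$.

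By the two constants theorem, $|u|\ge N^{-CN}$ at some point within distance $1/N$ of $x_0$. Since $\nabla u$ is bounded,
$$\int_{\operatorname{dist}(x,x_0)\le2/N}u^2\ge N^{-CN}.\tag{3.5}$$

Let $n=\lceil N^{5/4}\rceil$ and $\varrho=|g-g(x_0)|$. Choose local coordinates at $x_0$ among $g_1,\dots,g_r$. Let $P(g)$ be the Taylor polynomial of $u$ of degree $n-1$ in these coordinates. Its coefficients have absolute sum at most $C^n$, and
$$|u-P(g)|\le(C\varrho)^n\quad\text{on all of }M.$$
Near $x_0$ this is Cauchy's estimate. Elsewhere it holds because $\varrho$ is bounded below.

Take $\gamma=1-c\varrho^2$ with values in $[0,1]$. For a large fixed integer $p$,
$$\gamma^{pn}(C\varrho)^n\le\big(C\varrho\,e^{-cp\varrho^2}\big)^n\le e^{-n}.$$
On the ball in (3.5) we have $g_0\gamma^{pn}\ge c$. Therefore
$$\langle g_0\gamma^{pn}P(g),u\rangle\ge\int g_0\gamma^{pn}u^2-Ce^{-n}\ge e^{-n}.$$
By (a-2), the test function $g_0\gamma^{pn}P(g)$ is a combination of words of length at most $Cn$, with coefficients of absolute sum at most $C^n$. One of these words has the required property. ∎

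Fix $\kappa>1$, and put $\tau=1/N$ and $T=3\tau$. The derivative of $\rho_T$ with respect to $X$, in the direction $\int_0^\cdot v_s\,ds$, is
$$\mathcal Av=\sum_i\int_0^TU_{s,T}h_i\rho_s\,v_s^i\,ds,\qquad v\in L^2([0,T];\mathbb R^m).$$
Its adjoint is
$$(\mathcal A^*\psi)^i_s=\langle\phi_s,h_i\rho_s\rangle,\qquad \phi_s:=U_{s,T}^*\psi.$$

**Proposition 3.3.** *Let $N$ be large and $\rho_0\in\mathcal K_\kappa$. With probability at least $1-e^{-cN}$,*
$$\|U_{0,T}^*\psi\|\le e^{-N}\|\psi\|+e^{N^{3/2}}\|\mathcal A^*\psi\|\quad\text{for all }\psi\in\mathcal H.\tag{3.6}$$

*Proof.* We restrict to the event $\|X\|_\infty\le1$, whose complement has probability at most $e^{-cN}$. Further exceptional events are removed below, and none of them depends on $\psi$.

Let $\|\psi\|=1$ and $\|\phi_0\|>e^{-N}$. Since $\|\phi_0\|\le C$, it suffices to prove that
$$\|\mathcal A^*\psi\|\ge\exp(-CN^{5/4}\log N).\tag{3.7}$$

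*Step 1: at each time some bracket is not small.* By Lemma 3.1 and (3.3), $\|\phi_s\|\ge ce^{-N}$ and $\rho_s\ge c$ for all $s\le T$. For $s\in[\tau,2\tau]$, also
$$|\phi_s|_n+|\rho_s|_n\le C^ne^N,\qquad n\ge1.\tag{3.8}$$
By the theorem on elliptic iterates [KN], both functions extend holomorphically to a fixed neighbourhood of $M$, with the bound $Ce^N$. Thus Lemma 3.2 applies to $u=\phi_s\rho_s/(Ce^{2N})$.

For $i\ge1$ and a string $w=(w_1,\dots,w_l)$ in $\{0,\dots,m\}$, put
$$A_{i,w}=[\dots[A_i,A_{w_1}],\dots,A_{w_l}].$$
As operators, $[[A_0,f],g]=2\Gamma(f,g)$. So multiplication by a word of length $p$ is $2^{1-p}$ times a Lie monomial of degree $2p-1$ in $A_0,\dots,A_m$. By the Jacobi identity, this monomial is a sum of at most $4^p$ terms $\pm A_{i,w}$ with $|w|=2p-2$.

Consequently, with $k=\lceil CN^{5/4}\rceil$,
$$\max_{i,\ |w|\le k}|\langle\phi_s,A_{i,w}\rho_s\rangle|\ge e^{-Ck},\qquad s\in[\tau,2\tau].\tag{3.9}$$

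*Step 2: reduction to finitely many dimensions.* Put $n=N^2$, $\Pi=\Pi_{N^6}$ and $\Pi'=\Pi_{N^3}$. Let $R=N^{C_1}$ with a large fixed integer $C_1$. Consider the interval $J=[\tau,\tau+R^{-6}]$, with grid points $\tau+lR^{-10}$, $0\le l<R^4$. On $J$, solve
$$d\tilde U_s=\Pi L^*\Pi\,\tilde U_s\,ds+\sum_i\Pi h_i\Pi\,\tilde U_s\,dX_s^i,\qquad\tilde U_\tau=\Pi.$$
Denote the Stratonovich coefficients of this equation by $\tilde A_0,\dots,\tilde A_m$. By Lemma A.1(i), with probability at least $1-e^{-R}$, both $\tilde U_s$ and its inverse on the range of $\Pi$ have norms at most $2$ throughout $J$.

Let $f$ be a unit vector in the range of $\Pi'$, and put $r_s=(I-\Pi)U_{\tau,s}f$. Lemma 3.1 and (3.4) give
$$\mathsf E\|r_s\|^2\le(C/N)^{2n}.$$
The difference $e_s=\Pi U_{\tau,s}f-\tilde U_sf$ starts from zero and satisfies
$$de_s=\Pi L^*(e_s+r_s)\,ds+\sum_i\Pi h_i(e_s+r_s)\,dX_s^i.$$
Since $\|\Pi L^*\|\le CN^{12}\le R$, Gronwall's inequality gives the same bound for $e_s$ on $J$.

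Summing over an orthonormal basis, we get
$$\mathsf E\|(U_{\tau,s}-\tilde U_s)\Pi'\|^2+\mathsf E\|(U_{\tau,s}-\tilde U_s)^*\Pi'\|^2\le(C/N)^{2n}.$$
The second term is treated in the same way as the first. Indeed, for fixed $s$, reversing the increments of $X$ on $[\tau,s]$ turns both adjoints into the solution operators with $L$ in place of $L^*$.

By Markov's inequality, outside an event of probability $e^{-n}$, both operator norms are at most $e^{-n}$ at all the grid points and in $L^2(J)$.

Define
$$\tilde\rho_s=\tilde U_s\rho_\tau,\qquad \tilde\phi_s=(\tilde U_s^*)^{-1}\Pi\phi_\tau.$$
By (3.4) and (3.8), the components of $\rho_s$ and $\phi_s$ orthogonal to the range of $\Pi'$ have norms at most $e^{-n}$. Since $\rho_s=U_{\tau,s}\rho_\tau$ and $\phi_\tau=U_{\tau,s}^*\phi_s$, it follows that
$$\|\tilde\rho_s-\rho_s\|+\|\tilde\phi_s-\phi_s\|\le Ce^{-n}\tag{3.10}$$
at the grid points and in $L^2(J)$.

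*Step 3: the brackets survive the truncation.* The bracket $\tilde A_{i,w}$, $|w|\le k$, expands into at most $C^k$ products $\Pi O_1\Pi\cdots\Pi O_p\Pi$. Here $p\le2k+1$, and each $O_l$ is $L^*$ or one of the $h_i$. Omitting the projections gives the expansion of $A_{i,w}$.

Apply such a product to $\rho_s$ and remove the projections one at a time, from the right. Each removal causes an error of at most
$$N^{Ck}\,\|(I-\Pi)O_{l+1}\cdots O_p\rho_s\|\le N^{Ck}(Cn/N^6)^{n-4k-2}|\rho_s|_n\le e^{-n}.$$
Since $k\log N=o(n)$, this and (3.10) show that (3.9) holds for $\langle\tilde\phi_s,\tilde A_{i,w}\tilde\rho_s\rangle$ at every grid point.

*Step 4: conclusion.* The matrix $z_s=\tilde\rho_s\otimes\tilde\phi_s$ equals $\tilde U_sz_\tau\tilde U_s^{-1}$. It is thus the image of $z_\tau$ under the flow of
$$dz=[\tilde A_0,z]\,ds+\sum_i[\tilde A_i,z]\circ dX^i.$$
Put $\ell_iz=\operatorname{tr}(\tilde A_iz)$, $i\ge1$. By cyclicity of the trace, the quantities in (A.1) for this system are exactly the $\langle\tilde\phi_s,\tilde A_{i,w}\tilde\rho_s\rangle$.

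For large $C_1$, the dimension of the system and the norms of its coefficients are at most $R$. Also $\|z_\tau\|\le C$. Lemma A.1 holds for all initial values simultaneously, so it applies to $z_\tau/C$ even though this matrix anticipates the noise. It gives
$$\|\ell z\|_{L^2(J)}\ge R^{-Ck}.$$
By (3.10), $\|\ell z-\mathcal A^*\psi\|_{L^2(J)}\le Ce^{-n}$. This proves (3.7). ∎

**Lemma 3.4.** *The inequality (2.1) holds on $\mathcal K_\kappa$.*

*Proof.* By pointwise approximation, we may assume that $G$ is a smooth cylindrical function. Since $\mathcal K_\kappa$ is convex, it suffices to bound the derivative of $Q_TG$ at $\rho_0\in\mathcal K_\kappa$ in a unit direction $\xi$.

Following [HM1], put
$$\beta=e^{-4N^{3/2}},\qquad v=\mathcal A^*(\mathcal A\mathcal A^*+\beta)^{-1}U_{0,T}\xi,\qquad r=\beta(\mathcal A\mathcal A^*+\beta)^{-1}U_{0,T}\xi.$$
Then $U_{0,T}\xi=\mathcal Av+r$.

By Lemma 3.1 and Cauchy's estimates, $v$ is continuously Fréchet differentiable in the path $X$. Moreover,
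$$\|v\|+\|v'\|\le C\beta^{-2}\exp(C\|X\|_\infty^2).$$
A bounded operator $F$ from the path space into a Hilbert space has squared Hilbert–Schmidt norm $\mathsf E\|FX\|^2\le C\|F\|^2$ on the Cameron–Martin space. Hence $v\in\mathbb D^{1,2}$, and its Skorokhod integral satisfies $\mathsf E|\delta(v)|\le C\beta^{-2}$; see [Nu, Section 1.3].

Integration by parts gives
$$D(Q_TG)(\rho_0)\xi=\mathsf E\,G(\rho_T)\delta(v)+\mathsf E\,DG(\rho_T)r.$$

To estimate $r$, take a unit vector $e$ and put $\psi=\beta(\mathcal A\mathcal A^*+\beta)^{-1}e$. Then
$$\langle r,e\rangle=\langle\xi,U_{0,T}^*\psi\rangle,\qquad\|\psi\|\le1,\qquad\|\mathcal A^*\psi\|\le\sqrt\beta.$$
So $\|r\|\le2e^{-N}$ when (3.6) holds, and $\|r\|\le\Theta$ always. By the Cauchy–Schwarz inequality, $\mathsf E\|r\|\le e^{-cN}$. ∎

### 3.2. The proof of Theorem 1.1

Apply Proposition 2.1 with $\mathcal K'=\mathcal K_\kappa$ and $\mathcal K=\mathcal K_{2\kappa}$. Its hypotheses are supplied by Lemma 3.1, (3.3) and Lemma 3.4.

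The weight in (3.1) is bounded in $L^2$. Hence $\rho\mapsto\mathsf P_t(\rho,\cdot)$ is also continuous in total variation on the probability densities in each $\mathcal K_\kappa$.

Suppose that $\nu_n\to\nu$ weakly. For every path, $U_{0,t}\nu_n$ converges uniformly to the positive continuous function $U_{0,t}\nu$. In the identity
$$\mathsf P_{2t}(\nu_n,\cdot)=\mathsf E\,\langle U_{0,t}\nu_n,1\rangle\;\mathsf P_t\Big(\frac{U_{0,t}\nu_n}{\langle U_{0,t}\nu_n,1\rangle},\cdot\Big),$$
the integrands therefore converge in total variation. They are uniformly integrable by (3.1). This proves the first assertion.

For the path $X\equiv0$ we have $U_{0,t}=e^{tA_0}$. The kernel of $e^{A_0}$ is bounded above and below. By Birkhoff's contraction theorem, the normalization of $e^{tA_0}\nu$ converges to a positive continuous density $\rho_*$, uniformly on $M$ and in $\nu$.

Choose a neighbourhood $\mathcal O$ of $\rho_*$, in the supremum norm, on which
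$$\|\mathsf P_1(\rho,\cdot)-\mathsf P_1(\rho_*,\cdot)\|_{TV}\le1/4.$$
The kernel of $U_{0,t}$ depends continuously on $X$. So there are $t_0,\eta>0$ such that $\pi_{t_0}\in\mathcal O$ for every $\nu$ on the event $\sup_{s\le t_0}|X_s|\le\eta$. On this event, the weight in (3.1) is bounded below.

Hence $\mathsf P_{t_0}(\nu,\mathcal O)\ge p>0$ for all $\nu$, and
$$\sup_{\nu,\nu'}\|\mathsf P_{t_0+1}(\nu,\cdot)-\mathsf P_{t_0+1}(\nu',\cdot)\|_{TV}\le1-p/2.$$
Thus $\mathsf P_{t_0+1}$ is a strict contraction in total variation. Existence and uniqueness of $\mathcal M$ and the bound (1.1) follow. By the Markov property, (1.1) implies exponential $\phi$-mixing. ∎

### 3.3. The proof of Theorem 1.3

For each model, let $\Lambda$ be its generator, $H=\operatorname{diag}(h)$ and $A_0=\Lambda^*-H^2/2$. Let $\lambda$ be the Perron eigenvalue of $A_0$, and let $\psi$ be a positive left eigenvector. Represent the filter by its multiple $\rho$ with $\langle\rho,\psi\rangle=1$.

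In these coordinates, $\Sigma$ is an open subset of an affine space $\mathbb A$. The process solves $dz=V_0(z)\,dt+V_1(z)\circ dX$, where componentwise
$$V_0=(A_0-\lambda)\rho,\qquad V_1=H\rho-\langle H\rho,\psi\rangle\rho.$$
The field $V_0$ is affine and has a globally attracting zero $z_*\in\Sigma$.

*The manifold.* By Nagano's theorem [Na], the Lie algebra generated by $V_0,V_1$ has an analytic integral manifold through $z_*$. Choose a Euclidean norm in which $e^{tV_0}$ contracts. In a small ball $\mathbb B$ centered at $z_*$, the local integral manifold $W_0$ is connected and relatively closed.

Since $V_0$ is tangent to $W_0$, a piece of trajectory in $\mathbb B$ that meets $W_0$ lies in $W_0$. Therefore
$$W'=\bigcup_{t\ge0}e^{-tV_0}W_0$$
meets each $e^{-tV_0}\mathbb B$ exactly in $e^{-tV_0}W_0$. So $W'$ is a connected closed analytic submanifold of $\mathbb A$. The field $V_1$ is tangent to $W'$ near $z_*$, and hence everywhere, by analyticity. Put $W=W'\cap\Sigma$.

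The flow of $V_1$ preserves $\Sigma$ and $W$. The substitution $z_t=e^{X_tV_1}y_t$ gives an ordinary differential equation whose field is tangent to $W$. Hence both $W$ and $\Sigma\setminus W$ are invariant for the process.

*Ergodicity on $W$.* Since $V_0(z_*)=0$, the Lie ideal generated by $V_1$ spans the tangent space of $W$ at $z_*$. This ideal is finite dimensional, being induced by matrices, so it is invariant under the flow of $V_0$. It therefore spans the tangent spaces everywhere on $W$. This is the parabolic Hörmander condition.

Writing $X$ in terms of the innovation adds a smooth multiple of $V_1$ to the drift, which preserves the condition. By Hörmander's theorem, the process on $W$ has a jointly smooth transition density [IK]. By Scheffé's lemma, $z\mapsto\mathsf P_1(z,\cdot)$ is continuous on $W$ in total variation.

The small noise argument of Section 3.2, with $z_*$ in place of $\rho_*$, now gives $\mathcal M$ and the exponential bound on $W$.

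*Uniqueness on $\Sigma$.* Drive the solutions started at $z$ and at $z_*$ by the same observations. Their componentwise Hilbert projective distances never increase. They decrease by a fixed factor on each unit interval where $X$ oscillates by at most one.

Since $h$ is bounded, there are infinitely many such intervals almost surely. Thus the distance from $z_t$ to $W$ tends to zero, and every invariant measure is carried by $W$. ∎

## 4. Examples

### 4.1. The sphere

For a monomial $p$ of degree $n\ge1$ in the coordinates of $\mathbb R^{d+1}$, on the unit sphere
$$x_ip=\frac{\partial_ip-\Gamma(x_i,p)}n,\qquad 1=\frac1d\sum_i\Gamma(x_i,x_i).$$
By induction on the degree, (a-2) holds with $g_0=1$ and $g(x)=x$. This proves case 2 of Corollary 1.2.

### 4.2. The circle

Assume that $h$ has no symmetry, and choose a nonconstant component $h_1$. Let $\mathcal F$ be the span of the words. Let $\mathfrak g$ be the Lie algebra generated by the fields $V_f=\Gamma(f,\cdot)=f'\partial$, $f\in\mathcal F$.

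The space $\mathcal F$, and hence $\mathfrak g$, is infinite dimensional. Otherwise the functions $h_1\circ e^{tV_{h_1}}$ would stay in a finite dimensional space of continuous functions. But their pointwise limit as $t\to\infty$ is discontinuous at a minimum of $h_1$.

We use the following identity, known in the theory of polynomial identities [Ra] and verified by expansion:
$$\sum_\sigma\operatorname{sgn}(\sigma)\,[v_{\sigma(1)}\partial,[v_{\sigma(2)}\partial,[v_{\sigma(3)}\partial,v\partial]]]=-2\operatorname{Wr}(v_1,v_2,v_3)\,v\partial.\tag{4.1}$$
The sum is over the permutations of three indices, and $\operatorname{Wr}$ denotes the Wronskian.

Let $\mathcal W$ be the span of the Wronskians of triples from $\mathfrak g$. Taking the commutator of (4.1) with $\operatorname{ad}V$ shows that $V\mathcal W\subset\mathcal W$ for $V\in\mathfrak g$.

For linearly independent analytic $v_1,v_2$, the map $v\mapsto\operatorname{Wr}(v_1,v_2,v)$ has a two dimensional kernel among analytic functions. So $\mathcal W$ is infinite dimensional and contains a nonconstant function $g_1$.

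Take an arc $J$ whose image under $g_1$ contains no critical value. For $x\in J$, the solutions $y$ of $g_1(y)=g_1(x)$ form finitely many analytic branches $y=\sigma(x)$. We claim that, for each branch other than the identity, some $g_\sigma\in\mathcal W$ satisfies $g_\sigma\circ\sigma\not\equiv g_\sigma$.

Suppose, to the contrary, that all of $\mathcal W$ is invariant under $\sigma$. Invariance of $g_1$ and of $V_fg_1=f'g_1'$ gives
$$f'\circ\sigma=\sigma'f',\qquad f\in\mathcal F.\tag{4.2}$$
Applied to $h_1$, this shows that the word $f=(h_1')^2$ satisfies $f\circ\sigma=(\sigma')^2f$. Differentiating and using (4.2) again, we get $\sigma''=0$.

Thus $\sigma(x)=ax+a_0$. By analytic continuation, $h_i'(ax+a_0)=ah_i'(x)$ on the whole line, for every $i$. Comparing suprema gives $|a|=1$. Then $h_i\circ\sigma-h_i$ is a constant with zero mean, so $\sigma$ is a symmetry of $h$. This contradiction proves the claim.

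Let $g$ consist of $g_1$ and all the $g_\sigma$, and put $g_0=(h_1')^2$. Choose $x_0\in J$ outside the zeros of $g_0$ and of the functions $g_\sigma\circ\sigma-g_\sigma$. Then the first requirement of (a-2) holds.

By (4.1), multiplying a field by a component of $g$ amounts to applying a fixed noncommutative polynomial in finitely many $\operatorname{ad}V_f$, where the $f$ are words. Hence $g^\alpha V_{h_1}$ is a combination of products of at most $C(|\alpha|+1)$ of these $V_f$ and $V_{h_1}$. Its coefficients have absolute sum at most $C^{|\alpha|+1}$. Applying this operator to $h_1$ gives the required representation of $g_0g^\alpha$. This proves case 1 of Corollary 1.2. ∎

### 4.3. A filter with perfect memory

We prove Theorem 1.4. Put $Y_r=X_0-X_{-r}$ and
$$w_r=e^{-r}\exp\Big(-\int_{-r}^0\pi_s(h)\,dX_s+\frac12\int_{-r}^0\pi_s(h)^2\,ds\Big).$$
Apply the Bayes formula according to the time $-r$ of the last renewal. This gives
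$$\frac{\pi_0(\{a\})}{\mu(\{a\})}=\Phi(a):=\int_0^\infty e^{aY_r-a^2r/2}\,w_r\,dr.$$
Here $Y$ and $w>0$ are continuous, and $Y_r=o(r)$ almost surely. Since $\mathsf Ew_r=e^{-r}$ under the stationary law, also $\int_0^\infty e^{r/2}w_r\,dr<\infty$ almost surely.

Hence $\Phi$ is holomorphic in $|\operatorname{Im}a|<1$. It is determined by $\pi_0$, because the atoms of $\mu$ have an accumulation point. We show that $\Phi$ determines $Y$.

Suppose that two pairs $(Y,w)$ and $(Y',w')$ with the above properties give the same $\Phi$. Let $p_s$ be the centered Gaussian density with variance $s$. Consider the bounded continuous function
$$u(s,x)=\int_0^s\big(p_{s-r}(x-Y_r)w_r-p_{s-r}(x-Y'_r)w'_r\big)\,dr.$$
For $a>0$,
$$a\int_0^\infty e^{-a^2s/2}u(s,x)\,ds=\int_0^\infty e^{-a^2r/2}\big(e^{-a|x-Y_r|}w_r-e^{-a|x-Y'_r|}w_r'\big)\,dr.$$

Fix $T>0$, and take $x$ above both paths on $[0,T]$. Subtract from the right side $e^{-ax}$ times the difference of the two transforms, which is zero. Only integrals over $r>T$ remain, and they are $O(e^{-a^2T/2+Ca})$ as $a\to\infty$. By the support theorem for Laplace transforms, $u(\cdot,x)=0$ on $[0,T]$. Using $\Phi(-a)$, we get the same conclusion for $x$ below both paths.

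Away from the two graphs, $u$ solves the heat equation and is analytic in $x$. It therefore vanishes everywhere above both graphs and everywhere below both. Between them it vanishes by the maximum principle.

Applying the heat operator to $u\equiv0$ gives $w_s\delta_{Y_s}=w'_s\delta_{Y'_s}$. Hence $Y=Y'$.

By the Lusin–Souslin theorem, $Y$ is a measurable function of $\pi_0$. So is every $\pi_{-t}$, being a function of $Y$. The law of $\pi_{-t}$ has no atoms, so $\sigma(\pi_{-t})$ and $\sigma(\pi_0)$ share an event of probability $1/2$, up to null sets. The strong mixing coefficient therefore equals $1/4$. ∎

## 5. A discussion

Theorem 1.1 rests on a comparison of two rates. Diffusion damps spatial frequency $N$ at rate $N^2$, while under (a-2) the brackets reach this frequency in about $N$ steps. The signal in Theorem 1.4 has a bounded generator and thus no such damping.

We have verified (a-2) for scalar sensors only in dimension one. Whether it holds for a generic analytic scalar sensor in higher dimensions is not settled here. For diffusions, we also do not treat noncompact state spaces, merely smooth coefficients, or the joint process of a correct and a misspecified filter. The constants in (1.1) depend on the model and are not explicit.

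## Appendix A. A Norris type lemma for long brackets

Consider the equation
$$dz_s=D_0z_s\,ds+\sum_{i=1}^mD_iz_s\circ dX_s^i$$
in a Euclidean space $E$. Here $X$ is a Brownian motion and the $D_i$ are deterministic linear operators. Let $\ell:E\to\mathbb R^m$ be linear, and write $D_w=D_{w_1}\cdots D_{w_l}$.

**Lemma A.1.** *There is a constant $C$, depending only on $m$, with the following property. Let $R\ge C$ be an integer and $1\le k\le R$. Suppose that $\dim E$, $\|\ell\|$ and all $\|D_i\|$ are at most $R$. Put $s_l=lR^{-10}$. Then, with probability at least $1-e^{-R}$:*

*(i) the solution operator stays within $1/2$ of the identity on $[0,R^{-6}]$;*

*(ii) simultaneously for all $\|z_0\|\le1$, the condition*
$$\min_{0\le l<R^4}\ \max_{|w|\le k}|\ell D_wz_{s_l}|\ge R^{-k}\tag{A.1}$$
*implies $\|\ell z\|_{L^2(0,R^{-6})}\ge R^{-Ck}$.*

We use two classical inequalities.

- **Markov's inequality for polynomials.** A polynomial $P$ of degree $n$ on an interval of length $a$ satisfies $\sup|P'|\le(2n^2/a)\sup|P|$.
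- **The Carbery–Wright inequality** [CW]. A nonzero polynomial $F\ge0$ of degree at most $n$ in independent Gaussian variables satisfies
$$\mathsf P(F\le\varepsilon\,\mathsf EF)\le Cn\varepsilon^{1/n},\tag{A.2}$$
with an absolute constant. By $L^2$ approximation, this extends to sums of Wiener chaoses of order at most $n$.

*Proof.* The Itô drift $D=D_0+\frac12\sum_{i\ge1}D_i^2$ has norm at most $R^3$.

For (i), stop the solution operator when its distance from the identity reaches $1/2$. At that time some entry has changed by at least $1/(2R)$. Before it, on $[0,R^{-6}]$, each entry accumulates drift at most $2R^{-3}$ and quadratic variation at most $4mR^{-4}$. By the exponential martingale inequality, (i) fails with probability at most $2R^2e^{-cR^2}$.

*One interval.* Let $\delta=R^{-10}$. Take a deterministic $z_0$ with $\|z_0\|\le2$ and $|\ell D_wz_0|\ge R^{-k}/2$ for some $|w|\le k$.

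Substitute $D_0=D-\frac12\sum_iD_i^2$ into $D_w$ and pass to a suitable coordinate $\ell_i$. We find indices $i_1,\dots,i_j\ge1$ and a multi-index $\alpha$, with $j+|\alpha|\le2k$, such that the function
$$\chi(t_0,\dots,t_j)=\ell_i\,e^{t_0D}D_{i_1}e^{t_1D}\cdots D_{i_j}e^{t_jD}z_0$$
satisfies $|\partial^\alpha\chi(0)|\ge R^{-2k}$.

Let $P$ be the Taylor polynomial of $\chi$ of total degree $R^2$. On the cube $\mathcal Q=[0,R^{-12}]^{j+1}$ we have $\sum_lt_l\le\delta$, and so $|\chi-P|\le R^{-R^2}$. Applying Markov's inequality $|\alpha|$ times gives
$$\sup_{\mathcal Q}|P|\ge R^{-2k}(2R^{16})^{-2k}.$$

Next apply Markov's inequality on the segments issuing from a maximum point of $|P|$. It shows that $|P|$ is at least half its maximum on a copy of $\mathcal Q$ scaled by $1/(4R^4)$. Hence, for a fixed integer $C_2\ge2$ and $n=C_2k$,
$$\int_{\mathcal Q}\chi^2\ge R^{-n}.\tag{A.3}$$

Put $y_s=\ell z_s$, and let $\bar y_s$ be the sum of its Wiener chaoses of order at most $n$. On the set $\sum_lt_l=s$, the function $\chi$ is one of the kernels of the $j$-th chaos of $y_s$, written in terms of the gaps between the integration times. By orthogonality and (A.3),
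$$F=\int_0^\delta|\bar y_s|^2\,ds\quad\text{satisfies}\quad\mathsf EF\ge R^{-n}.$$
On the other hand, the norm bounds on the coefficients give
$$\mathsf E\int_0^\delta|y_s-\bar y_s|^2\,ds\le C\delta R^2\sum_{l>n}(mR^2\delta)^l\le R^{-7n}.$$

Since $F$ has degree at most $2n$, (A.2) shows that
$$F\ge(Cn)^{-2n}R^{-n}\ge R^{-4n}$$
with probability at least $3/4$. Chebyshev's inequality for the remainder now yields
$$\mathsf P\Big(\|y\|_{L^2(0,\delta)}\ge\tfrac12R^{-2n}\Big)\ge\tfrac12.\tag{A.4}$$

*All initial values.* Take an $R^{-3n}$-net in the unit ball of $E$, with at most $\exp(CR^2\log R)$ points. Call a point of the net *bad* if its solution satisfies, for every $l<R^4$,
$$\|z_{s_l}\|\le2,\qquad\max_{|w|\le k}|\ell D_wz_{s_l}|\ge\tfrac12R^{-k},\qquad\|\ell z\|_{L^2(s_l,s_{l+1})}<\tfrac12R^{-2n}.$$
By (A.4) and the Markov property, each point is bad with probability at most $2^{-R^4}$. Thus, with probability at least $1-e^{-R}$, assertion (i) holds and no point is bad.

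On this event, let $z_0$ satisfy (A.1). Its solution stays within $2R^{-3n}$ of the solution started at a nearest point of the net. The latter therefore satisfies the first two conditions for every $l$, and must violate the third for some $l$. Consequently
$$\|\ell z\|_{L^2(0,R^{-6})}\ge\tfrac12R^{-2n}-2R^{1-3n}\ge R^{-3C_2k}.\qquad∎$$
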